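# Concepts over Reversible Actions Are Few-Shot Learnable from Non-Nested Uses Exactly in Worlds of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic parser can learn a new word by synthesizing a program for it from example denotations. We determine when the number of examples needed is independent of the size of that program. In our setting there are finitely many reversible primitive actions, concepts are straight-line programs that sequence and undo actions, and a denotation is the final state. The rest of each utterance is already parsed, and uses of the new word are not nested. The answer depends only on the growth of the group that the actions generate. If the growth is polynomial, then for each arity a polynomial-time learner never errs and requests a bounded number of demonstrations, whatever the concept and however the utterances are chosen. In every other such world, concepts of size $s$ require $\Omega(s)$ examples under the worst-case distribution. For arity at least three they require $\Theta(s\log s)$, so no learner beats the counting bound by more than a constant factor.

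## 1 Introduction

People can pick up a word such as *thrice* from a couple of uses. Dan, Bastani and Roth (2021) gave semantic parsers a similar ability. Their algorithm, Substitution-Driven Concept Learning (SDCL), turns an utterance containing a new word into a program with a hole. It then searches for a sub-program that fills the hole and reproduces the observed denotation. In their experiments one example is enough.

Their theory aims to explain why this approach permits few-shot learning, but it begins after the concept has been found. It bounds the error caused by adding a given rule to a grammar, assuming that the rule shifts the distribution only slightly. It leaves open why a few examples should determine the concept at all.

The standard answer counts programs: $O(s\log s)$ examples suffice for a concept of size $s$. This is few only when the concept is tiny. We ask when the number of examples can be bounded *independently of $s$*, and we answer the question for all worlds of reversible actions. We assume throughout that the program around the hole is known and that the new word does not occur inside its own arguments.

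A world has *polynomial growth* if the action sequences of length at most $r$ have only polynomially many distinct effects. Our contributions are the following.

- **Polynomial growth gives few-shot learning.** For each arity, SDCL's hole synthesis makes a bounded number of mistakes on any sequence of utterances. No assumption on distribution shift or concept size is needed. Its search can also be replaced by linear algebra of fixed dimension.
- **No other reversible world does.** In every other case, every learner needs $\Omega(s)$ examples under the worst-case distribution, at every arity.
- **The counting bound is then optimal.** For arity at least three, those worlds need $\Theta(s\log s)$ examples, even if each utterance uses the new word once. At these arities, no reversible world has a rate strictly between constant and $s\log s$.

**Example.** An agent on an infinite grid can step forward or back and turn left or right. An action is a pair $(z,\omega)$, consisting of a displacement $z\in\mathbb Z[i]$ and a rotation $\omega\in\{\pm1,\pm i\}$. Any one-argument concept, such as *$x$ four times* or *$x$, turn left, then undo $x$*, has the form
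$$f(z,\omega)=(\alpha_\omega z+\beta_\omega,\ \zeta_\omega).$$
Two different arguments with the same rotation determine $f$ on that rotation. If each utterance uses the word once, a learner therefore never needs more than eight demonstrations.

Now put a lamp in each cell and add an action that toggles the current lamp. The growth becomes exponential. By our theorem, no fixed number of examples suffices any longer, even for one-argument words used once.

## 2 Related Work

**Concept learning and synthesis.** Lake and Baroni (2018) introduced the SCAN benchmark for learning new command words. Dan et al. (2021) extended it with composite actions and repetition words, which are concepts of arity zero and one in our terms. Supervision by final states is used, for example, by Artzi and Zettlemoyer (2013). General guarantees for synthesis from examples bound the number of candidate programs (Blumer et al., 1987; Wang et al., 2021), and so grow with program size.

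**Learning over groups.** Gavaldà and Thérien (2001) study the computational cost of learning expressions over a *finite* group from queries. They show that nilpotent groups are easy and that nonsolvable groups are cryptographically hard. Our question concerns information, and at fixed arity it is nontrivial only for infinite groups. Li (2026) studies learning one group element $g$ from pairs $(x,gx)$, which corresponds to arity zero with the concept used once. Shahryari and Tayyebi (2018) show that ascending chains of algebraic sets terminate in finitely generated virtually abelian groups. That is a qualitative relative of our upper bound. We know of no earlier classification of size-independent learnability over all finitely generated groups.

**Sources of the techniques.** The upper bound builds on the classical polynomial behavior of words in nilpotent groups (Segal, 1983; Leibman, 2002). The algorithm is the standard linear learner that abstains when uncertain (Li et al., 2008).

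The lower bounds use commutators as AND gates, following Maurer and Rhodes (1965) and Barrington (1989). Passing to a quotient with infinite conjugacy classes is the method of Frisch et al. (2019) for a different dichotomy. We save program lines by table lookup (Lupanov, 1956) and by the recursion behind fast interpolation (Borodin and Moenck, 1974). The link between property (T) and the expansion of generating tuples is due to Lubotzky and Pak (2001).

## 3 Learning Concepts from Denotations

### 3.1 Problem Formulation

**Worlds.** A *world* consists of a set of states, a start state $o$, and a set $A$ of $d$ primitive actions. Each primitive is a bijection of the states, $A$ is closed under inverses, and every state is reachable from $o$. Let $G$ be the group of bijections generated by $A$, acting on the right.

The world has *polynomial growth* if the number of elements of $G$ that are products of at most $r$ primitives is bounded by a polynomial in $r$.

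**Concepts.** A *concept* of arity $k\ge0$ is a function $f:G^k\to G$ computed by a straight-line program. Each line has the form $u^{\pm1}v^{\pm1}$, where $u$ and $v$ are the identity, primitives, arguments or earlier lines. The last line is the output. The *size* of $f$ is the least number of lines needed. For instance, *$x$ four times* has size at most two.

**Sketches.** The known part of an utterance is parsed into a *sketch*
$$\pi=u_0\ ??(\mathbf a_1)^{e_1}\ u_1\ \cdots\ ??(\mathbf a_r)^{e_r}\ u_r .$$
Here $e_j=\pm1$, and the $u_j$ and the entries of the $k$-tuples $\mathbf a_j$ are sequences of primitives. Holes may thus be repeated but not nested. A sketch is *single-use* if $r=1$ and $e_1=1$.

Filling the holes with $f$ gives an element $\pi[f]\in G$. Its *denotation* is the final state $[\![\pi[f]]\!]=o\cdot\pi[f]$.

**Sample complexity.** A learner receives $n$ independent sketches from an unknown distribution, labeled with their denotations under a target concept. It must then predict the denotation of a fresh sketch.

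Let $n_k(s,\epsilon)$ be the least $n$ for which some learner errs with probability at most $\epsilon$, for every distribution and every target of arity $k$ and size at most $s$. Learners may be randomized and computationally unbounded. Define $n^1_k(s,\epsilon)\le n_k(s,\epsilon)$ in the same way, using only distributions on single-use sketches.

### 3.2 Overall Algorithm

A *linear basis* for arity $k$ consists of an injective encoding $\iota$ of states as vectors in $\mathbb Q^D$, together with concepts $f_1,\dots,f_B$, that have the following property. Let $X_\pi$ be the matrix whose $j$th row is $\iota[\![\pi[f_j]]\!]$. Then every concept $f$ of arity $k$ has a coefficient vector $\lambda\in\mathbb Q^B$ such that
$$\iota[\![\pi[f]]\!]=\lambda X_\pi\qquad\text{for every sketch }\pi. \tag{1}$$

A basis depends only on the world and the arity. Given one, a learner can solve for $\lambda$ without searching over programs.

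> **Algorithm 1** Linear hole synthesis
>
> 1. Set $\Lambda\leftarrow\mathbb Q^B$.
> 2. For each incoming sketch $\pi$:
>    - If $\lambda X_\pi$ is the same for all $\lambda\in\Lambda$, output this encoded state.
>    - Otherwise, request the denotation $y$ and set $\Lambda\leftarrow\{\lambda\in\Lambda:\lambda X_\pi=\iota(y)\}$.

## 4 Generalization Bounds

### 4.1 Worlds of Polynomial Growth

**Lemma 1.** *A world of polynomial growth has a linear basis for every arity. The encoding can be chosen so that the primitives act on it by rational matrices.*

The proof is in Appendix A.2. It shows that denotations are piecewise polynomial in finitely many parameters of the concept. The degree depends on neither the concept nor the sketch.

**Lemma 2.** *Fix a world of polynomial growth, an arity $k$, and a basis of $B$ concepts as in Lemma 1.*

1. *On any sequence of sketches labeled by a concept of arity $k$, Algorithm 1 never errs, makes at most $B$ requests, and runs in time polynomial in the total length of the sketches.*
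2. *On any such sequence, a procedure that always predicts with a concept consistent with the earlier denotations makes at most $B$ mistakes.*
3. *$n_k(s,\epsilon)\le B/\epsilon$ for every $s$.*
4. *Given $n$ independent samples from any distribution on sketch–state pairs, a concept that fits the most samples has expected error within $O(\sqrt{B/n})$ of the infimum over all concepts of arity $k$.*

The proof is in Appendix A.3. Part 2 applies to SDCL's hole synthesis. Part 4 allows wrong sketches and noisy denotations.

### 4.2 All Other Worlds

Sketches $\pi_1,\dots,\pi_m$ are *shattered at size $s$* if there are states $y_i\ne y_i'$ with the following property. For every $S\subseteq[m]=\{1,\dots,m\}$, some concept of size at most $s$ gives $\pi_i$ the denotation $y_i'$ when $i\in S$ and $y_i$ otherwise.

In the next two lemmas, $c>0$ and $s_0$ depend only on the number $d$ of primitives.

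**Lemma 3.** *Suppose that the world does not have polynomial growth, $k\ge1$, and $s\ge s_0$. Then at least $c\,(s\log s)^{\min(k,3)/3}$ single-use sketches are shattered at size $s$.*

The proof is in Appendix A.4. It builds a lookup table out of commutators. In an arbitrary group a commutator may vanish by accident and erase an entry. Choosing the table's addresses by random walks makes this rare.

**Lemma 4.** *Suppose that the world does not have polynomial growth, $k\ge0$, and $s\ge s_0$. Then at least $cs$ sketches are shattered at size $s$.*

The proof is in Appendix A.5. These sketches use the concept many times and may be very long.

### 4.3 Main Result

**Theorem 1.** *Fix a world with $d$ reversible primitives and an arity $k\ge0$, with concepts and non-nested sketches as in Section 3.1. Let $0<\epsilon\le1/4$.*

*(a) If the world has polynomial growth, there is a constant $B$, depending only on the world and $k$, such that $n_k(s,\epsilon)\le B/\epsilon$ for all $s$.*

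*(b) Otherwise, for all $s\ge s_0$,*
$$\frac{c\,s}{\epsilon}\ \le\ n_k(s,\epsilon)\ \le\ \frac{C\,s\log s}{\epsilon},$$
*and if $k\ge1$,*
$$n^1_k(s,\epsilon)\ \ge\ \frac{c\,(s\log s)^{\min(k,3)/3}}{\epsilon}.$$
*Here $c>0$ and $s_0$ depend only on $d$, and $C$ depends only on $d$ and $k$. In particular, for $k\ge3$ both $n_k$ and $n_k^1$ are $\Theta(s\log s/\epsilon)$.*

The proof is in Appendix A.6. The constants in (b) are uniform over worlds, which has a notable consequence. Suppose that some learner for three-argument concepts uses fewer than $cs\log s/\epsilon$ examples at a *single* size $s\ge s_0$. Then the world has polynomial growth, so every arity is learnable with a number of examples independent of size.

## 5 Scope of the Result

**Which worlds are few-shot.** Case (a) includes all finite worlds and navigation on grids of any dimension. It also includes a turtle that takes unit steps and turns by a fixed rational fraction of a circle. Case (b) includes the grid with lamps. It also includes a register that can be incremented, decremented, doubled and halved.

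**Concepts without undo.** The single-use lower bounds also hold for programs that only sequence actions, at the cost of one extra argument. Supply $x_{k+1}=(x_1\cdots x_k)^{-1}$, so that
$$x_i^{-1}=x_{i+1}\cdots x_{k+1}\,x_1\cdots x_{i-1}.$$
Then compute each line together with its inverse. The size becomes $2s+O(k^2)$.

**Nested uses.** The restriction on nesting is necessary. Utterances such as *jump thrice thrice* rule out size-independent learning in every infinite world.

**Proposition 1.** *If holes may be nested, $G$ is infinite, and $k\ge1$, then $\Omega(s)$ sketches are shattered at size $s$.*

The proof is in Appendix A.7.

**What is not settled.** For $k\le2$, Theorem 1(b) leaves a logarithmic gap, and a polynomial gap for single-use sketches. The general constant $B$ can be large, and we treat the basis as fixed in advance. Irreversible semantics are not covered. This includes SCAN's literal output, the full action sequence, where the question is related to the open problem of bounding independent systems of word equations (Nowotka and Saarela, 2022).

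## 6 Conclusion

For reversible actions and non-nested uses, few-shot concept learning is a property of the world being described. Under polynomial growth, any consistent hole synthesizer makes boundedly many mistakes, however large the concept and however the utterances shift. Otherwise every learner needs, in the worst case, a number of examples at least linear in the size of the concept.

## A Proofs

### A.1 Preliminaries

Write $[u,v]=u^{-1}v^{-1}uv$. A group is *virtually nilpotent* if it has a nilpotent subgroup of finite index. It is *ICC* if every nonidentity element has infinitely many conjugates, or equivalently has a centralizer of infinite index. We use the following known results.

**(F1)** A finitely generated group has polynomial growth if and only if it is virtually nilpotent (Gromov, 1981).

**(F2)** A finitely generated group is virtually nilpotent if and only if it has no nontrivial ICC quotient. This is due to Duguid and McLain; see Frisch and Vahidi Ferdowsi (2018, Theorem 1).

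**(F3)** Let $g$ be a product of $t$ independent uniform elements of $A$. If $K\le G$ has infinite index, then $\Pr[g\in Kh]\le4d/\sqrt t$ for every $h\in G$ (Gorokhovsky et al., 2022, Claim 2.3).

**(F4)** For $p\ge6$, the group $\mathrm{SAut}(F_p)$ generated by the Nielsen transvections has property (T) (Kaluba et al., 2021). That is, there is $\kappa=\kappa(p)>0$ such that, in any unitary representation without nonzero invariant vectors, every unit vector is moved a distance at least $\kappa$ by some transvection.

**(F5)** The following facts are standard (Segal, 1983).

- A finitely generated virtually nilpotent group is finitely presented, has only finitely generated subgroups, and has a torsion-free nilpotent normal subgroup of finite index.
- A finitely generated torsion-free nilpotent group embeds in the upper unitriangular integer matrices of some dimension.
- In a finitely generated nilpotent group, every subgroup is an intersection of finite-index subgroups. A subgroup that contains a positive power of every element has finite index.
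- Let $U$ be a group of rational upper unitriangular matrices, and let $\mathfrak u$ be the rational span of $\log U$. Then $\exp\mathfrak u$ is a group, and each of its elements has a positive power in $U$.

### A.2 Proof of Lemma 1

By (F1), $G$ is virtually nilpotent. Let $H$ be the stabilizer of $o$.

**Step 1: Equations for the stabilizer.** Take a torsion-free nilpotent normal subgroup $N_0$ of finite index, with a faithful unitriangular representation. The induced representation of $G$ is faithful, and $N_0$ acts in it by unitriangular diagonal blocks. We may therefore assume that $G\le GL_e(\mathbb Q)$ with $N_0$ upper unitriangular.

Let $H_0=H\cap N_0$, let $\mathfrak h$ be the rational span of $\log H_0$, and let $H_1=N_0\cap\exp\mathfrak h$. By (F5), $H_0$ has finite index in $H_1$. We can separate $H_0$ from representatives of its finitely many other cosets in $H_1$. This gives a finite-index subgroup $K\le N_0$ with $K\cap H_1=H_0$.

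Let $N$ be the intersection of the $G$-conjugates of $K$. It is normal of finite index in $G$, and
$$z\in H\iff\log z\in\mathfrak h\qquad(z\in N).\tag{2}$$

**Step 2: Encoding the states.** We use Chevalley's construction. Let $W$ be the finite-dimensional space of functions $G\to\mathbb Q$ that agree, on each coset of $N$, with a polynomial of degree less than $e$ in the matrix entries. The group acts on $W$ by $(g\chi)(x)=\chi(xg)$. An element of $N$ preserves each coset and makes a unipotent linear substitution in the entries, so it acts unipotently on $W$.

Let $J\subseteq W$ consist of the functions that vanish on $H$. Their common zero set is exactly $H$:

- On a coset $Nh$ with $h\in H$, equation (2) applied to $xh^{-1}$ describes $H$ by polynomial equations of degree less than $e$.
- For a coset that misses $H$, the indicator of the coset lies in $J$.

Clearly $H$ preserves $J$. Conversely, if $gJ=J$, then $\chi(g)=(g\chi)(1)=0$ for all $\chi\in J$, so $g\in H$.

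Let $\omega$ span the line $\bigwedge^{\dim J}J$ inside $\bigwedge^{\dim J}W$. The stabilizer of this line is $H$. Every element of $G$ has a power that acts unipotently, so its rational eigenvalues are $\pm1$. Hence the vector $v=\omega\otimes\omega$ has stabilizer exactly $H$.

Let $G$ act on the right of this tensor square through inverses. The subgroup $N$ still acts unipotently, so by Kolchin's theorem it is upper unitriangular in a suitable rational basis. Call the dimension $D$. The map $\iota(o\cdot g)=vg$ is well defined and injective. The representation is faithful because $G$ acts faithfully on the states. From now on, elements of $G$ are these $D\times D$ matrices.

**Step 3: Words have bounded degree.** Let $w$ be any word in variables $x_1^{\pm1},\dots,x_p^{\pm1}$ and constants from $G$. Restrict each $x_i$ to a coset $Nt_i$. We claim that the entries of $w$ are then polynomials of degree less than $D$ in the entries of the $x_i$.

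Substitute $x_i=(x_it_i^{-1})t_i$ and move the constants to the right. This gives
$$w=\Big(\prod_j(1+E_j)^{\pm1}\Big)c_0,\qquad E_j=c_j\,(x_{i_j}t_{i_j}^{-1}-1)\,c_j^{-1},$$
for constants $c_j\in G$. Each $E_j$ is affine in the variables. It is strictly upper triangular because $N$ is normal.

Expand the product using $(1+E)^{-1}=\sum_{r<D}(-E)^r$. Every term with at least $D$ factors $E_j$ vanishes, which proves the claim.

**Step 4: The basis.** Consider the maps $G^k\to\mathbb Q^{D\times D}$ that are polynomial of degree less than $D$ on each coset of $N^k$. They form a finite-dimensional space, which contains every concept by Step 3. Let $\theta(f)$ be the coordinate vector of $f$ in this space. For fixed $\mathbf a$, the matrix $f(\mathbf a)$ is linear in $\theta(f)$.

A concept also induces a map $\tau(f):(G/N)^k\to G/N$, which we call its *type*. There are finitely many types.

Fix a sketch $\pi$ and a type $\tau$. For concepts $f$ of this type, each $f(\mathbf a_j)$ lies in a fixed coset of $N$. Apply Step 3 to $\pi$, with one variable for each hole. It shows that $v\,\pi[f]$ is a polynomial of degree less than $D$ in $\theta(f)$. Writing $\beta_{\tau,\alpha}(\pi)\in\mathbb Q^D$ for its coefficients, we get
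$$\iota[\![\pi[f]]\!]=\sum_{|\alpha|<D}\theta(f)^\alpha\,\beta_{\tau(f),\alpha}(\pi).$$

So all the functions $\pi\mapsto\iota[\![\pi[f]]\!]$ lie in the span of the finitely many functions $\beta_{\tau,\alpha}$. Choose concepts $f_1,\dots,f_B$ whose functions form a maximal linearly independent family. Then (1) holds. □

### A.3 Proof of Lemma 2

*Part 1.* The target's coefficient vector always lies in $\Lambda$, so every output is correct. Each request lowers the dimension of the nonempty affine space $\Lambda$, so there are at most $B$ requests. Since the $f_j$ are fixed, computing $X_\pi$ takes $O(|\pi|)$ multiplications by fixed rational matrices. The remaining work is linear algebra in fixed dimension.

*Part 2.* A concept consistent with the earlier denotations has its coefficient vector in $\Lambda$. It therefore predicts correctly whenever Algorithm 1 makes no request.

*Part 3.* Run Algorithm 1 on the $n$ examples and then on the test sketch. Call one of these $n+1$ sketches *exceptional* if the linear equations from the other $n$ do not determine its denotation. An exceptional sketch causes a request in any order of presentation, so at most $B$ sketches are exceptional. By exchangeability, the test sketch is exceptional with probability at most $B/(n+1)$. Take $n=\lfloor B/\epsilon\rfloor$.

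*Part 4.* Suppose that the sets $\{(\pi,y):[\![\pi[f]]\!]=y\}$ shatter $m$ pairs in the usual VC sense. Let $\Lambda_j$ be the solution space of the equations from the first $j$ pairs. For each $j$, some concept fits exactly the first $j$ pairs. Hence $\Lambda_0\supsetneq\dots\supsetneq\Lambda_m\ne\varnothing$, and $m\le B$. The claim now follows from uniform convergence for classes of VC dimension at most $B$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). □

### A.4 Proof of Lemma 3

Here and below, it suffices to find sketches $\pi_i$, concepts $f_S$ and elements $b_i\neq1$ of $G$ such that
$$\pi_i[f_S]=\begin{cases}b_i&\text{if }i\in S,\\ 1&\text{otherwise.}\end{cases}\tag{3}$$
Indeed, $b_i$ moves some state, and we can prefix $\pi_i$ with a path from $o$ to that state.

Extra arguments can be ignored, so assume $k\le3$. By (F1) and (F2), $G$ has a nontrivial ICC quotient $Q$. Fix a primitive $a$ with nontrivial image in $Q$. Since $G$ is infinite, $d\ge2$.

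Let $q\ge d$ be an integer and put $t=(24dq)^2$. For each $r\in[k]$ and $i\in[q]$, independently choose $g_{r,i}$ to be a product of $t$ independent uniform primitives.

**Gates.** Given a program line $F$, *gate* $(r,i)$ computes $[F,\,x_rg_{r,i}^{-1}]$. This takes four lines once $g_{r,i}$ is available. The output is $1$ if $F=1$ or if $x_r=g_{r,i}$.

For $I\subseteq[q]$, let $\Gamma_{r,I}(F)$ apply the gates $(r,i)$ with $i\in I$ in increasing order. Its output is $1$ whenever $x_r=g_{r,i}$ for some $i\in I$.

**Selectors.** Given lines $(F_j)_{j\in I}$, define $\mathrm{Sel}_{r,I}$ recursively. If $I=\{j\}$, it is $F_j$. Otherwise split $I$ into a lower half $I'$ and an upper half $I''$, and set
$$\mathrm{Sel}_{r,I}=\Gamma_{r,I''}(\mathrm{Sel}_{r,I'})\cdot\Gamma_{r,I'}(\mathrm{Sel}_{r,I''}).$$
The full selector $\mathrm{Sel}_r=\mathrm{Sel}_{r,[q]}$ uses $O(q\log q)$ lines.

Suppose that $x_r=g_{r,j}$. If $j\in I'$, the second factor is $1$, and if $j\in I''$, the first factor is $1$. By induction, $\mathrm{Sel}_r$ outputs the value of $F_j$ transformed by the maps
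$$b\mapsto[b,\ g_{r,j}g_{r,i}^{-1}],\qquad i\in[q]\setminus\{j\}.$$
Each map is applied once, in an order that depends only on $j$ and $q$. Each map fixes $1$.

**The concepts.** Take $k=3$ and $S\subseteq[q]^3$. Define
$$\delta_i=\Gamma_{1,[q]\setminus\{i\}}(a),\qquad F_{j,l}=\prod_{i:\,(i,j,l)\in S}\delta_i,$$
with the product in increasing order of $i$. Then set
$$f_S=\mathrm{Sel}_3\Big(\big(\mathrm{Sel}_2((F_{j,l})_{j\in[q]})\big)_{l\in[q]}\Big).$$
For $k=2$, omit the index $l$ and $\mathrm{Sel}_3$. For $k=1$, also omit $j$ and $\mathrm{Sel}_2$.

For $\mathbf i\in[q]^k$, let $\pi_{\mathbf i}={??}(g_{1,i_1},\dots,g_{k,i_k})$. On these arguments, $\delta_i=1$ for every $i\ne i_1$. The selector property then gives $\pi_{\mathbf i}[f_S]=1$ when $\mathbf i\notin S$.

When $\mathbf i\in S$, the value is an element $b_{\mathbf i}$ that does not depend on $S$. It is obtained from $a$ by taking successive commutators with the elements $g_{r,i_r}g_{r,i}^{-1}$. Each pair $(r,i)$ with $i\ne i_r$ is used exactly once, in a fixed order.

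**At least half of the entries survive.** Fix $\mathbf i$ and condition on $g_{1,i_1},\dots,g_{k,i_k}$. Reveal the other $g_{r,i}$ in the order in which they are used.

Suppose that the current value $b$ has nontrivial image in $Q$. Let $K\le G$ be the preimage of the centralizer of that image. It has infinite index because $Q$ is ICC. The next commutator is trivial in $Q$ exactly when $g_{r,i}\in Kg_{r,i_r}$. The element $g_{r,i}$ is independent of everything revealed so far, so by (F3) this event has probability at most $4d/\sqrt t=1/(6q)$.

There are fewer than $3q$ steps, so $\Pr[b_{\mathbf i}\ne1]\ge1/2$. We can therefore fix the $g_{r,i}$ so that at least $q^k/2$ indices have $b_{\mathbf i}\neq1$. Their sketches satisfy (3).

**Program size.** The implied constants below depend only on $d$.

- *Constants.* Tabulate all products of at most $\ell=\lfloor\log_dq\rfloor$ primitives, using $O(q)$ lines. Each $g_{r,i}$ then takes at most $\lceil t/\ell\rceil$ lines. The total is $O(q^3/\log q)$.
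- *The $\delta_i$.* These take $O(q^2)$ lines.
- *The $F_{j,l}$.* Cut $[q]$ into $O(q/\log q)$ intervals of length at most $\log_2q$. Tabulate all subset products of the $\delta_i$ within each interval, using $O(q^2)$ lines in all. Each of the at most $q^2$ products $F_{j,l}$ then takes $O(q/\log q)$ lines.
- *Selectors.* There are at most $q+1$, and they take $O(q^2\log q)$ lines in all.

Thus every $f_S$ has size $O(q^3/\log q)$. Take $q=\lfloor(\gamma s\log s)^{1/3}\rfloor$ for a small enough $\gamma=\gamma(d)>0$. For large $s$, the size is at most $s$, and $q^k/2\ge c(s\log s)^{k/3}$. □

### A.5 Proof of Lemma 4

Concepts may ignore their arguments, so assume $k=0$. A concept is then an element of $G$.

**Step 1: A quotient in which commutators persist.** Consider the normal subgroups of $G$ whose quotients are not virtually nilpotent. By (F1), the trivial subgroup is one of them.

This family is closed under unions of chains. Otherwise the quotient by such a union would be finitely presented, by (F5). The union would then be the normal closure of a finite set, and so would equal a member of the chain, a contradiction.

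By Zorn's lemma, $G$ has a quotient $Q$ that is not virtually nilpotent but whose proper quotients all are. By (F2), $Q$ has a nontrivial ICC quotient, and that quotient is not virtually nilpotent. Hence $Q$ itself is ICC.

Now consider the centralizers of the nontrivial normal subgroups of $Q$. These centralizers are normal, and one of them is maximal. This is clear if all are trivial. If some centralizer $Z_0$ is nontrivial, it follows because $Q/Z_0$ has no infinite ascending chain of subgroups, by (F5).

Let $Z$ be such a maximal centralizer, say of the nontrivial normal subgroup $M$. Then:

- $Z$ has infinite index, since $Q$ is ICC.
- Every nontrivial normal subgroup $M'$ of $Q$ inside $M$ has centralizer exactly $Z$.

For such an $M'$ and any normal subgroup $Y$ of $Q$, it follows that
$$Y\not\le Z\ \Longrightarrow\ [M',Y]\text{ is a nontrivial normal subgroup of }Q\text{ inside }M.\tag{4}$$

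**Step 2: Many small concepts differ modulo $Z$.** Let $R=Q/Z$ and $p=d+6$. The group $\mathrm{SAut}(F_p)$ acts on $R^p$, with each transvection multiplying one entry by another entry or its inverse.

Start from the tuple consisting of the images of the $d$ primitives and six identities. Its orbit $\mathcal O$ is infinite, because the last entry can be made any element of $R$. So $\ell^2(\mathcal O)$ has no nonzero invariant vector.

Apply (F4) to the indicator of a finite set $U\subset\mathcal O$. Some transvection $\sigma$ satisfies $2|\sigma U\setminus U|\ge\kappa^2|U|$. Hence at least $(1+\kappa^2/2)^s$ tuples are reachable within $s$ moves.

Each move costs one program line, so every entry of these tuples is the image of a concept of size at most $s$. There are at least $(1+\kappa^2/2)^{s/p}$ distinct entries. Put
$$m=\big\lfloor(s/p)\log_2(1+\kappa^2/2)\big\rfloor.$$
We can then choose concepts $f_S\in G$, one for each $S\subseteq[m]$, that have size at most $s$ and distinct images in $R$.

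**Step 3: A common nontrivial value.** For $S\ne T$, let $N_{S,T}=N_{T,S}$ be the normal closure of $f_Sf_T^{-1}$ in $G$. List these subgroups as $N_1,\dots,N_h$, one for each unordered pair, and put
$$L=[\cdots[[G,N_1],N_2],\dots,N_h].$$
No $N_j$ has its image in $Q$ contained in $Z$. The image of $L$ in $Q$ contains the corresponding iterated commutator that starts from $M$, and this is nontrivial by (4). Fix $b\in L$ with $b\ne1$.

**Step 4: The sketches.** Let $\mathcal P$ be the group of all one-argument concepts under pointwise multiplication. Let $\mathcal K_T$ be the normal subgroup of those that take the value $1$ at $f_T$.

Fix $S$. Evaluation at $f_S$ is a surjective homomorphism $\mathcal P\to G$. For $T\ne S$, the image of $\mathcal K_T$ is normal and contains $f_Sf_T^{-1}$, because $x\mapsto xf_T^{-1}$ lies in $\mathcal K_T$. So this image contains $N_{S,T}$.

Form the iterated commutator of $\mathcal P$ with the subgroups $\mathcal K_T$ for $T\ne S$, in the order in which the pairs $\{S,T\}$ occur in our list. The result lies in every such $\mathcal K_T$. Its image at $f_S$ contains the iterated commutator of $G$ with the $N_{S,T}$. That subgroup contains $L$, because omitting a step from an iterated commutator of normal subgroups can only enlarge it.

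Therefore some $w_S\in\mathcal P$ satisfies $w_S(f_S)=b$ and $w_S(f_T)=1$ for all $T\ne S$. Write each $w_S$ out as a word, and define
$$\pi_i=\prod_{S\ni i}w_S(??),\qquad i\in[m].$$
These are non-nested sketches, and they satisfy (3) with $b_i=b$. Finally, $m\ge cs$ for large $s$, with $c$ depending only on $d$. □

### A.6 Proof of Theorem 1

Part (a) follows from Lemmas 1 and 2.

For the upper bound in (b), there are at most $T=(2(s+d+k))^{2s}$ concepts of size at most $s$. Output one that is consistent with the sample. Its error exceeds $u$ with probability at most $\min(1,Te^{-nu})$. Integrating over $u$ bounds the expected error by $(1+\ln T)/n$. This is at most $\epsilon$ for some $n\le Cs\log s/\epsilon$.

For the lower bounds, we use the standard argument of Ehrenfeucht et al. (1989). Suppose that $m\ge2$ sketches are shattered at size $s$. Give each of the first $m-1$ probability $4\epsilon/(m-1)$, and give the remaining mass to the last. Choose $S\subseteq[m]$ uniformly and use the corresponding target.

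A sketch that is absent from the sample has two equally likely denotations, conditional on the sample. Every learner therefore errs with probability at least
$$2\epsilon\Big(1-\frac{4\epsilon}{m-1}\Big)^n\ \ge\ 2\epsilon\Big(1-\frac{4\epsilon n}{m-1}\Big).$$
This exceeds $\epsilon$ when $n<(m-1)/(8\epsilon)$, so some fixed target forces an error above $\epsilon$. Lemmas 3 and 4 now give the two lower bounds, after adjusting $c$ and $s_0$. □

### A.7 Proof of Proposition 1

If the growth is not polynomial, apply Lemma 4. Otherwise, by (F1) and (F5), the infinite group $G$ has an element $g$ of infinite order.

Let $m=\lfloor s/2\rfloor$. By repeated squaring, the concepts $f_a(x)=x^a$ with $a\in[2^m]$ have size at most $s$. Nesting the hole $r$ times around $g$ gives $g^{a^r}$. Hence, for any integer polynomial $P$, some nested sketch evaluates to $g^{P(a)}$ on every $f_a$.

By Lagrange interpolation and clearing denominators, there are an integer $h\ge1$ and integer polynomials $P_1,\dots,P_m$ such that $P_i(a)$ is $h$ times the $i$th bit of $a-1$, for all $a\in[2^m]$. The corresponding sketches satisfy (3) with $b_i=g^h$. □
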